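\documentclass[leqno, 12pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\up}{{\uparrow}}
\newcommand{\nx}{{\bigcirc}}

\begin{document}

\title{Undecidability of the combined classical and intuitionistic propositional logic $L$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka's logic $L$ combines classical and intuitionistic propositional logic by means of a single operator $\square$ for intuitionistic truth. Its modal axioms are the two axioms of Lewis' S1 and an axiom for the disjunction property, and its strict equivalence obeys Suszko's Substitution Principle SP. We prove that $L$ is undecidable and lacks the finite model property. This holds already for formulas without variables, and also for formulas of modal depth two. Undecidability persists when SP is necessitated and when the basic epistemic axioms are added. On the other hand, the fragment of modal depth one is decidable, and so is $L$ without the disjunction axiom. We also refute Lewitzka's conjecture that S1 with necessitated SP is S3.
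\end{abstract}

\section{Introduction}

In Suszko's non-Fregean logic \cite{blosus}, a formula denotes a proposition, which need not be a truth value, and $\varphi\equiv\psi$ says that two formulas denote the same proposition. The characteristic law of this connective is the Substitution Principle
\begin{equation*}
\tag{SP}(\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi]).
\end{equation*}
Lewitzka \cite{lewjlc1} read $\equiv$ as strict equivalence and added SP to Lewis' system S1. In \cite{lewjlc2} he put that system on an intuitionistic base, added the axiom $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$, and kept \textit{tertium non datur} as a theorem which may not be necessitated. The resulting logic $L$ is conservative over classical propositional logic CPC. For propositional $\varphi$, it proves $\square\varphi$ exactly when intuitionistic propositional logic IPC proves $\varphi$. The modal and epistemic systems of \cite{lewep} are all built on top of $L$.

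$L$ was designed as a minimal and simple way of having both logics in one system, and one would expect it to be decidable. CPC and IPC are decidable, and so is S1 \cite{shu}. None of the three modal axioms of $L$ contains a nested modality, and by a theorem of D.~Lewis \cite{dlewis}, finitely many axioms of that kind, added to CPC with replacement of equivalents, always yield a decidable logic. To our knowledge, the decision problem for $L$ has not been settled.

We show that $L$ is undecidable. In fact, its set of theorems is $\Sigma^0_1$-complete even for formulas built from $\bot$ alone, and even for formulas of modal depth two. $L$ does not have the finite model property, and the logic of its finite models is not recursively axiomatizable (Corollary \ref{undec}). The result is sharp in two respects: modal depth one is decidable, and the logic becomes decidable when the disjunction axiom is dropped (Section 7). So the axiom which makes $\square$ a predicate of \textit{constructive} truth is essential for undecidability.

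In \cite{lewep} it is argued that SP is intuitionistically acceptable and should therefore be necessitated. The resulting scheme $\square$SP is replaced there by the S3-axiom, which gives the logic $L3$, and it is conjectured that S1+$\square$SP equals S3. We shall see that $\square$SP yields the S3-axiom neither over S1 nor over $L$. Our undecidability theorem covers $L+\square$SP and its extension by the epistemic axioms of \cite{lewep}. It does not cover $L3$ or its extensions, since it depends on $\square$ not being monotonic.

Undecidable modal and intermediate calculi have been constructed since the 1970s, with axioms written for the purpose of simulating machines (see \cite[Chapter 16]{chazak}). Propositional logics which were introduced for independent reasons and later proved undecidable are less common. Examples are the relevant logics \cite{urq} and, recently, the logic of bunched implications \cite{bi} and Medvedev's logic \cite{almknu, paw}. Like those recent proofs, ours is a reduction from tiling. The difficulty is that $L$ has no evident means of describing a grid. We shall define from $\square$ three operators which lead from one row of the grid to the next. The disjunction axiom makes them preserve covers by three elements, and the transitivity of strict implication makes them preserve disjointness. These two properties turn out to suffice.

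Some ingredients are known. The frames of Section 3 are intuitionistic relatives of Cresswell's neighbourhood models for S1 \cite{cre}. Tiles are recovered by the description of ultrafilters through partitions into three parts, which goes back to Galvin and Horn \cite{galhor}. The simulation of variables by variable-free formulas is familiar from complexity results \cite{charyb}; we carry it out with the Rieger--Nishimura ladder (see \cite{chazak}).

\section{Deductive systems}

Formulas are built from variables $x_0,x_1,\dots$ with $\bot,\wedge,\vee,\rightarrow$ and $\square$. We put $\neg\varphi:=\varphi\rightarrow\bot$, $\top:=\neg\bot$ and $\varphi\equiv\psi:=\square(\varphi\rightarrow\psi)\wedge\square(\psi\rightarrow\varphi)$. A formula is \textit{closed} if it has no variables. Its \textit{modal depth} is the greatest number of nested occurrences of $\square$ in it. With the labels of \cite{lewep}, the \textbf{Axiom Schemes} of $L$ are\\

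\noindent (INT) the substitution-instances of theorems of IPC\\
(A1) $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) $\square\varphi\rightarrow\varphi$\\
(A3') $\square(\varphi\rightarrow\psi)\rightarrow(\square(\psi\rightarrow\chi)\rightarrow\square(\varphi\rightarrow\chi))$.\\

\noindent Its \textbf{Theorem Schemes} are SP and $\varphi\vee\neg\varphi$. Its rules are Modus Ponens and Axiom Necessitation AN, which gives $\square\varphi$ for each axiom $\varphi$. AN does not apply to the theorem schemes. We also consider the following systems.

\begin{itemize}
\item $L^-$ is $L$ without (A1).
\item S1+SP is $L^-$ with CPC in place of IPC in (INT).
\item $L+\square$SP and S1+$\square$SP extend $L$ and S1+SP, respectively, by the theorems $\square\varphi$, where $\varphi$ is an instance of SP.
\item $EL^\square$ is $L+\square$SP in the language with a further operator $K$, together with the epistemic axioms of \cite{lewep}: $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$, $\square\varphi\rightarrow\square K\varphi$ and $K\varphi\rightarrow\neg\neg\varphi$.
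\end{itemize}

\noindent S3 and $L3$ are obtained from S1+SP and $L$, respectively, by adding the axiom\\

\noindent (A3) $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$.

\section{Algebraic semantics}

We use the same symbols for connectives and for the corresponding operations, and write $0,1$ for the bounds of a Heyting algebra.

\begin{definition}
A \emph{premodel} is a Heyting algebra $M$ with a unary operation $\square$ such that for all $a,b,c\in M$:\\
\emph{(M1)} $\square(a\vee b)\le\square a\vee\square b$\\
\emph{(M2)} $\square a\le a$\\
\emph{(M3)} $\square(a\rightarrow b)\wedge\square(b\rightarrow c)\le\square(a\rightarrow c)$.\\
A \emph{model} is a premodel with an ultrafilter $\TRUE$ such that\\
\emph{(M4)} $\square a\in\TRUE\Leftrightarrow a=1$.\\
A model is \emph{thin} if $\square 1$ is an atom.
\end{definition}

An assignment $\gamma$ of elements of $M$ to the variables extends homomorphically to all formulas. A formula $\varphi$ is \textit{true} under $\gamma$ if $\gamma(\varphi)\in\TRUE$, and \textit{valid} in the model if it is true under every assignment. Truth commutes classically with $\bot,\wedge,\vee,\rightarrow$. By (M4), $\square(\varphi\rightarrow\psi)$ is true iff $\gamma(\varphi)\le\gamma(\psi)$.

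\begin{theorem}[{\cite[Theorem 3.8, Corollary 4.3]{lewjlc2}}]\label{compl}
A formula is a theorem of $L$ if and only if it is valid in all models.
\end{theorem}

\begin{lemma}\label{thin}
$\square$SP is valid in every thin model. This does not depend on (M1).
\end{lemma}

\begin{proof}
By (M3), $\gamma(\varphi\equiv\psi)\le\square 1$. If $\gamma(\varphi)\neq\gamma(\psi)$, then this value is not in $\TRUE$, so it is strictly below the atom $\square 1$ and equals $0$. If $\gamma(\varphi)=\gamma(\psi)$, then both the antecedent and the consequent of SP have value $\square 1$. In either case SP has value $1$.
\end{proof}

Although $\square$ need not be monotonic, the following rules are available.

\begin{lemma}\label{rules}
In every premodel:\\
(a) If $a\le b\vee c$, then $\square a\le\square(a\wedge b)\vee c$.\\
(b) If $a\rightarrow b=b$ and $a\le c$, then $\square a\wedge\square b\le\square(b\wedge c)$.\\
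(c) If $c\rightarrow a=a$ and $a\rightarrow b=b$, then $\square a\wedge\square b\le\square(c\rightarrow b)$.\\
(d) If $a\wedge b=0$, then $\square\neg a\wedge\square\neg b\le\square 1$.
\end{lemma}

\begin{proof}
For (a), write $a=(a\wedge b)\vee(a\wedge c)$ and use (M1) and (M2). Items (b) and (c) are (M3) for the triples $(1,a,b\wedge c)$ and $(c,a,b)$. Item (d) is (M3) for $(a,\neg a,\neg b)$, because $a\rightarrow\neg a=\neg a$, $\neg a\rightarrow\neg b=\neg(\neg a\wedge b)=\neg b$ and $a\rightarrow\neg b=1$.
\end{proof}

Our premodels will be built on the Heyting algebra $\Up(X)$ of upward closed subsets of a poset $X$. We write $\up x$ for $\{y\mid x\le y\}$. Thus $x\in a\rightarrow b$ iff $\up x\cap a\subseteq b$.

\begin{definition}
A \emph{frame} is a poset $X$ with sets $N(x)\subseteq\Up(X)$, for $x\in X$, such that for all $x,y\in X$ and $a,b,c\in\Up(X)$:\\
\emph{(N0)} if $x\le y$, then $N(x)\subseteq N(y)$\\
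\emph{(N1)} if $a\cup b\in N(x)$, then $a\in N(x)$ or $b\in N(x)$\\
\emph{(N2)} if $a\in N(x)$, then $x\in a$\\
\emph{(N3)} if $a\rightarrow b\in N(x)$ and $b\rightarrow c\in N(x)$, then $a\rightarrow c\in N(x)$.
\end{definition}

For a frame, $\Up(X)$ is a premodel with $\square a=\{x\mid a\in N(x)\}$. For $A\subseteq X$, let $\langle A\rangle=\{x\mid\up x\cap A=\varnothing\}$, the largest upset disjoint from $A$. For every upset $e$ we have
\begin{equation}\label{angle}
e\rightarrow\langle A\rangle=\langle A\cap e\rangle\qquad\text{and}\qquad\neg e=\langle e\rangle .
\end{equation}
For an upset $v$, let $\partial v$ be the set of maximal elements of $X\smallsetminus v$. All verifications of (N3) will rest on the next lemma.

\begin{lemma}\label{bound}
Let $a,b,c\in\Up(X)$, $v_1=a\rightarrow b$, $v_2=b\rightarrow c$ and $v_3=a\rightarrow c$.\\
(a) $\partial v_2\subseteq v_1$. In particular, every maximal point of $X$ is in $v_1$ or in $v_2$.\\
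(b) If $x\in\partial v_1$ and $x<y$, then $y\in v_2\Leftrightarrow y\in v_3$.
\end{lemma}

\begin{proof}
If $x\in\partial v_1$, then some point above or equal to $x$ is in $a\smallsetminus b$. That point is not in $v_1$, so it is $x$. Thus $\partial v_1\subseteq a$, and likewise $\partial v_2\subseteq b\subseteq v_1$. In (b), we have $y\in a\cap v_1\subseteq a\cap b$. On $a\cap b$, both $v_2$ and $v_3$ agree with $c$.
\end{proof}

\section{From equations to tilings}

A \textit{domino system} is a triple $\mathcal D=(D,H,V)$, where $D$ is a finite non-empty set and $H,V\subseteq D\times D$. A \textit{tiling} is a map $f\colon\mathbb N^2\rightarrow D$ such that $(f(j,n),f(j+1,n))\in H$ and $(f(j,n),f(j,n+1))\in V$ for all $j,n$. It is \textit{periodic} if it is periodic in both arguments. We use the following classical results (see also \cite[Section 3.1]{bgg}).

\begin{theorem}[Berger \cite{ber}, Gurevich and Koryakov \cite{gurkor}]\label{domino}
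The set of domino systems without a tiling is $\Sigma^0_1$-complete. It is recursively inseparable from the set of domino systems with a periodic tiling.
\end{theorem}

We associate with $\mathcal D$ a finite system $E(\mathcal D)$ of equations and inequalities. The intended picture is as follows. A row of the tiling is a sequence of points called \textit{links}, alternately of parity $0$ and $1$. Each link lies below three \textit{cells}, of types $0,1,2$. A link of parity $\pi$ shares its cell of type $1-\pi$ with the next link. The even rows form \textit{side} $0$ and the odd rows form side $1$.

Throughout, $i,l\in\{0,1,2\}$, $\pi\in\{0,1\}$, $\sigma\in\{+,-\}$ and $d,\tilde d\in D$. Each side has its own copy of the unknowns
\begin{equation*}
z_i,\quad \ell_{\pi,d},\qquad t,\quad r,\quad u,\quad t_{i\sigma},\quad u_{i\sigma},\quad e_{i\sigma},\quad g_{i\sigma}.
\end{equation*}
Here $z_i$ stands for the cells of type $i$, and $\ell_{\pi,d}$ for the links of parity $\pi$ with tile $d$, together with their cells. The remaining unknowns are auxiliary.

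\textit{Whenever one side is under consideration, unprimed letters refer to that side and primed letters refer to the other side.} For $S\subseteq D$ and a term $m$ we abbreviate
\begin{gather*}
z=z_0\vee z_1\vee z_2,\qquad \ell_{\pi,S}=\bigvee_{d\in S}\ell_{\pi,d},\qquad \ell_\pi=\ell_{\pi,D},\qquad s_\pi=t\wedge(\ell'_\pi\rightarrow z'),\\
\nx_i m=z_i\rightarrow\Big(\square\neg\big(g_{i+}\vee(z'_i\wedge m)\big)\wedge\square\neg\big(g_{i-}\vee(z'_i\wedge m)\big)\Big).
\end{gather*}
At a cell of type $i$, the term $\nx_i m$ is meant to say that the corresponding cell of the next row belongs to $m$.

\begin{definition}
$E(\mathcal D)$ consists of the following conditions, for both sides and all values of the indices.\\[1ex]
\emph{(G1)} $\ell_\pi\wedge\neg z_i\le z$\\
\emph{(G2)} $\ell_{\pi,d}\wedge\ell_{\pi,\tilde d}=0$, if $d\neq\tilde d$\\
\emph{(G3)} $z_{1-\pi}\wedge\ell_{\pi,d}\wedge\ell_{1-\pi,\tilde d}=0$, if $(d,\tilde d)\notin H$\\
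\emph{(G4)} $z_2\wedge\ell_{\pi,d}\wedge\nx_2\ell'_{\pi,\tilde d}=0$, if $(d,\tilde d)\notin V$\\
\emph{(G5)} $z_\pi\le\square\ell_\pi$, \quad $z\wedge\square(\ell_\pi\wedge z)=0$\\[1ex]
\emph{(C1)} $\ell_\pi\le\square s_\pi\wedge\square u$, \quad $z_i\le\square u_{i\sigma}$, \quad $z\wedge\square 1=0$\\
\emph{(C2)} $s_\pi\le\neg z'\vee\neg\ell_\pi$\\
\emph{(C3)} $u\rightarrow t=t$, \quad $z'\le u\le r$\\
\emph{(C4)} $t\wedge r=t_{0\sigma_0}\vee t_{1\sigma_1}\vee t_{2\sigma_2}$, for all signs $\sigma_0,\sigma_1,\sigma_2$\\
\emph{(C5)} $e_{i\sigma}\rightarrow u_{i\sigma}=u_{i\sigma}$, \quad $u_{i\sigma}\rightarrow t_{i\sigma}=t_{i\sigma}$, \quad $z'\le u_{i\sigma}$\\
\emph{(C6)} $e_{i\sigma}\rightarrow t_{i\sigma}=\neg g_{i\sigma}$, \quad $e_{i\sigma}\wedge z'=z'_i$\\
\emph{(C7)} $g_{i+}\wedge g_{i-}=0$, \quad $g_{i\sigma}\wedge z'=0$, \quad $z_i\wedge z_l=0$ if $i\neq l$.\\[1ex]
A solution in a premodel is \emph{non-trivial} if the unknown $z_0$ of side $0$ has a value other than $0$.
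\end{definition}

The only purpose of (C1)--(C7) is the following lemma.

\begin{lemma}\label{key}
Given a solution of $E(\mathcal D)$ in a premodel, the following hold for both sides and all elements $m_0,m_1,m_2,m,\tilde m$.\\
(a) If $\ell'_\pi\le m_0\vee m_1\vee m_2$, then $\ell_\pi\le\nx_0m_0\vee\nx_1m_1\vee\nx_2m_2$.\\
(b) If $z'_i\wedge m\wedge\tilde m=0$, then $z_i\wedge\nx_im\wedge\nx_i\tilde m=0$.
\end{lemma}

\begin{proof}
(a): Put $w_i=z'_i\wedge m_i$ and $w=w_0\vee w_1\vee w_2$, so that $w\le z'$. We have $m_i\wedge\neg w\le\neg z'_i$. Hence the hypothesis and (G1) give $\ell'_\pi\wedge\neg w\le z'$, and therefore $s_\pi\wedge\neg w=t\wedge\neg w$. By (C2), $s_\pi\le\neg w\vee\neg\ell_\pi$. Now (C1) and Lemma \ref{rules}(a) yield $\ell_\pi\le\square(t\wedge\neg w)\vee\neg\ell_\pi$, that is,
\begin{equation*}
\ell_\pi\le\square(t\wedge\neg w).
\end{equation*}
By (C3), $u\rightarrow(t\wedge\neg w)=t\wedge\neg(u\wedge w)=t\wedge\neg w$. So (C1) and Lemma \ref{rules}(b) yield
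\begin{equation*}
\ell_\pi\le\square(t\wedge r\wedge\neg w).
\end{equation*}
Put $h_{i\sigma}=\square(t_{i\sigma}\wedge\neg w)$. By (C4) and (M1), $\ell_\pi\le h_{0\sigma_0}\vee h_{1\sigma_1}\vee h_{2\sigma_2}$ for all eight choices of signs. By distributivity,
\begin{equation*}
\ell_\pi\le\bigvee_i(h_{i+}\wedge h_{i-}).
\end{equation*}
By (C5), $u_{i\sigma}\rightarrow(t_{i\sigma}\wedge\neg w)=t_{i\sigma}\wedge\neg w$. By (C6) and (C7), $e_{i\sigma}\wedge w=z'_i\wedge w=w_i$. Thus (C1), Lemma \ref{rules}(c) and (C6) give
\begin{equation*}
z_i\wedge h_{i\sigma}\le\square u_{i\sigma}\wedge h_{i\sigma}\le\square\big(e_{i\sigma}\rightarrow(t_{i\sigma}\wedge\neg w)\big)=\square\neg(g_{i\sigma}\vee w_i).
\end{equation*}
Hence $h_{i+}\wedge h_{i-}\le\nx_im_i$, and (a) follows.

(b): By (C7) and the hypothesis, the meet of $g_{i+}\vee(z'_i\wedge m)$ and $g_{i-}\vee(z'_i\wedge\tilde m)$ is $0$. By Lemma \ref{rules}(d) and (C1), $z_i\wedge\nx_im\wedge\nx_i\tilde m\le z_i\wedge\square 1=0$.
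\end{proof}

\begin{theorem}\label{totiling}
If $E(\mathcal D)$ has a non-trivial solution in some premodel, then $\mathcal D$ has a tiling.
\end{theorem}

\begin{proof}
A superscript $n$ on $z$, $\ell$ or $\nx$ will indicate side $n\bmod 2$. Define operations $F_{n,i}$ by $F_{0,i}(m)=m$ and $F_{n+1,i}(m)=F_{n,i}(\nx^n_im)$. By Lemma \ref{key} and induction on $n$,
\begin{align}
\ell^n_\pi\le m_0\vee m_1\vee m_2\ &\Rightarrow\ \ell^0_\pi\le F_{n,0}(m_0)\vee F_{n,1}(m_1)\vee F_{n,2}(m_2),\label{cover}\\
z^n_i\wedge m\wedge\tilde m=0\ &\Rightarrow\ z^0_i\wedge F_{n,i}(m)\wedge F_{n,i}(\tilde m)=0.\label{disj}
\end{align}

\textit{The first row.} In this paragraph all unknowns belong to side $0$. Choose a prime filter $U_0$ containing $z_0$. Suppose that $U_j$ is a prime filter containing $z_\pi$, where $\pi=j\bmod 2$. There is no $c\notin U_j$ with $\ell_\pi\le z\vee c$. Otherwise Lemma \ref{rules}(a) would give $\square\ell_\pi\le\square(\ell_\pi\wedge z)\vee c$, whereas by (G5) the left side is in $U_j$ and neither element of the join is. So $\ell_\pi$ is outside the ideal generated by $z$ and the complement of $U_j$. By the prime filter theorem, there is a prime filter $W_j\subseteq U_j$ with $\ell_\pi\in W_j$ and $z\notin W_j$.

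By (G1), $\neg z_i\notin W_j$. Hence $W_j\cup\{z_i\}$ extends to a prime filter $U_{j,i}$, for each $i$. We choose $U_{j,\pi}=U_j$, and continue with $U_{j+1}:=U_{j,1-\pi}$.

\textit{The tiles.} Fix $j,n$, let $\pi=j\bmod 2$, and put
\begin{equation*}
G_i=\{S\subseteq D\mid F_{n,i}(\ell^n_{\pi,S})\in U_{j,i}\}.
\end{equation*}
By \eqref{cover} and the primeness of $W_j$,

(i) if $S_0\cup S_1\cup S_2=D$, then $S_i\in G_i$ for some $i$.

\noindent By \eqref{disj} and (G2),

(ii) any two members of $G_i$, distinct or not, intersect.

\noindent Let $S\in G_l$ and $i\neq l$. Apply (i) with $S_i=S$, $S_l=D\smallsetminus S$ and the third set empty. By (ii), we get $S\in G_i$. So the three families are equal, say to $G$, and $D\in G$ by (i). Let $S$ be a minimal member of $G$. It is not empty. If it were the union of proper subsets $S_0,S_1$, then $S_0,S_1,D\smallsetminus S$ would violate (i). Thus $G$ contains a singleton, which is unique by (ii). Let $f(j,n)$ be its element.

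\textit{The matching conditions.} Let $i=1-\pi$. The filter $U_{j,i}=U_{j+1,i}$ contains
\begin{equation*}
z^0_i,\qquad F_{n,i}(\ell^n_{\pi,f(j,n)}),\qquad F_{n,i}(\ell^n_{1-\pi,f(j+1,n)}).
\end{equation*}
By \eqref{disj} and (G3), $(f(j,n),f(j+1,n))\in H$. The filter $U_{j,2}$ contains
\begin{equation*}
z^0_2,\qquad F_{n,2}(\ell^n_{\pi,f(j,n)}),\qquad F_{n+1,2}(\ell^{n+1}_{\pi,f(j,n+1)})=F_{n,2}(\nx^n_2\ell^{n+1}_{\pi,f(j,n+1)}).
\end{equation*}
By \eqref{disj} and (G4), $(f(j,n),f(j,n+1))\in V$.
\end{proof}

\section{From tilings to frames}

Let $f$ be a tiling for $\mathcal D$. We regard it as a map on $I^2$, where $I=\mathbb N$ or, if $f$ is periodic, $I$ is a finite cyclic group of even order. We construct a frame in which $E(\mathcal D)$ has a non-trivial solution.\\

\textit{The poset.} For $(j,n)\in I^2$ take a link $\lambda_{j,n}$ of parity $j\bmod 2$, a cell $\xi_{j,n}$ of type $j\bmod 2$ and a cell $\eta_{j,n}$ of type $2$. These points belong to side $n\bmod 2$. We put
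\begin{equation*}
\up\lambda_{j,n}=\{\lambda_{j,n},\ \xi_{j,n},\ \eta_{j,n},\ \xi_{j+1,n}\},
\end{equation*}
and cells are maximal. The cell of type $i$ above a link $\lambda$ is denoted by $\lambda(i)$. For a link or cell $x$, let $x^+$ result from replacing $n$ by $n+1$. So $x^+$ belongs to the other side, and $\lambda^+(i)=\lambda(i)^+$. For a given side, $\Lambda$ is its set of links, $Z_i$ is its set of cells of type $i$, $Z=Z_0\cup Z_1\cup Z_2$ and $P=\Lambda\cup Z$.

For each side we add nine maximal points $\omega,\beta_\sigma,\kappa_{i\sigma}$, and further points $y_i$, $k$, $\bar k$, $p$, $q$, $p_{i\sigma}$, $q_{i\sigma}$ with
\begin{align*}
\up y_i&=\{y_i\}\cup P\cup\{\kappa_{l\sigma}\mid l\neq i,\ \sigma\in\{+,-\}\},\\
\up k&=\{k\}\cup\up y_0\cup\up y_1\cup\up y_2, &\up\bar k&=\{\bar k\}\cup\up y_0\cup\up y_1\cup\up y_2,\\
\up q&=\{q,\beta_+,\beta_-\}\cup\up k\cup Z', &\up p&=\{p\}\cup\up q,\\
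\up q_{i\sigma}&=\{q_{i\sigma},\kappa_{i\sigma},\beta_\sigma\}\cup P\cup Z'_i, &\up p_{i\sigma}&=\{p_{i\sigma}\}\cup\up q_{i\sigma}.
\end{align*}
Finally we add one least element $\rho$. This defines a poset $X$ whose chains have at most seven elements. For a given side, $\Theta_{i\sigma}$ denotes the set of its five points $\kappa$ other than $\kappa_{i\sigma}$.\\

\textit{The neighbourhoods.} Write $[y;A]=\{c\in\Up(X)\mid y\in c,\ c\cap A=\varnothing\}$. For a given side and $\lambda\in\Lambda$, put
\begin{align*}
\mathcal A&=[q;\{p,\omega\}\cup\Lambda'], & \mathcal A_{i\sigma}&=[q_{i\sigma};\{p_{i\sigma},\omega\}\cup\Theta_{i\sigma}],\\
\mathcal B(\lambda)&=[\bar k;\{k,\beta_+,\beta_-,\lambda^+\}], & \mathcal B_l(\lambda)&=[y_l;\{k,\beta_+,\beta_-,\lambda^+(l)\}],\\
\mathcal C_{i\sigma}(\lambda)&=[\lambda;\{\kappa_{i\sigma},\beta_\sigma,\lambda^+(i)\}], & \mathcal S(\lambda)&=[\lambda;\{\omega,\beta_+,\beta_-\}].
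\end{align*}
According to the letter, we speak of upsets of \textit{kind} $\mathcal A$, $\mathcal B$, $\mathcal C$ or $\mathcal S$. For $\lambda\in\Lambda$ and $x\in Z_i$, define
\begin{align*}
N(\lambda)&=\mathcal A\cup\mathcal B(\lambda)\cup\mathcal B_0(\lambda)\cup\mathcal B_1(\lambda)\cup\mathcal B_2(\lambda)\cup\mathcal S(\lambda),\\
N(x)&=\mathcal A_{i+}\cup\mathcal A_{i-}\cup\bigcup_{\lambda\in\Lambda,\ \lambda<x}\big(N(\lambda)\cup\mathcal C_{i+}(\lambda)\cup\mathcal C_{i-}(\lambda)\big).
\end{align*}
At points which are neither links nor cells, $N$ is empty.

\begin{lemma}\label{frame}
$(X,N)$ is a frame, and $X\notin N(x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
(N0) holds by definition. Each $N(x)$ is a union of families $[y;A]$ with $y\le x$ and $A\neq\varnothing$. This gives (N1), (N2) and the last assertion.

For (N3), fix a side and $x\in P$. Let $v_1,v_2,v_3$ be as in Lemma \ref{bound}, with $v_1,v_2\in N(x)$. The members of $N(x)$ omit the following maximal points:
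\begin{equation}\label{omit}
\begin{array}{ll}
\text{kind }\mathcal A\colon\ \omega, & \text{kind }\mathcal B\colon\ \beta_+\text{ and }\beta_-,\\
\text{kind }\mathcal C\colon\ x^+\text{ and some }\beta_\sigma,\qquad & \text{kind }\mathcal S\colon\ \omega,\ \beta_+\text{ and }\beta_-.
\end{array}
\end{equation}
By Lemma \ref{bound}(a), no maximal point is omitted by both $v_1$ and $v_2$. So one of them is of kind $\mathcal A$ and the other is of kind $\mathcal B$ or $\mathcal C$. Note that $p\in\partial v$ for $v\in\mathcal A$, and $p_{i\sigma}\in\partial v$ for $v\in\mathcal A_{i\sigma}$.

\textit{Case 1: $v_2$ is of kind $\mathcal A$.} If $v_2\in\mathcal A$, then $p\in v_1$ by Lemma \ref{bound}(a), so $\beta_+,\beta_-\in v_1$. Otherwise $x\in Z_i$ and $v_2\in\mathcal A_{i\sigma}$. Then $p_{i\sigma}\in v_1$, so $\beta_\sigma,x^+\in v_1$. In both situations \eqref{omit} shows that $v_1$ is of neither kind $\mathcal B$ nor kind $\mathcal C$. This case does not occur.

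\textit{Case 2: $v_1\in\mathcal A$.} By Lemma \ref{bound}(b), $v_2$ and $v_3$ agree on $\up q$. Membership in a family $\mathcal B_l(\lambda)$ or $\mathcal C_{i\sigma}(\lambda)$ depends only on points of $\up q$. So it suffices to show that $v_2\in\mathcal B(\lambda)$ implies $v_2\in\mathcal B_l(\lambda)$ for some $l$. If $v_2\in\mathcal B(\lambda)$, then $\lambda^+$ is in neither $v_1$ nor $v_2$. By Lemma \ref{bound}(a), $\lambda^+\notin\partial v_2$, so $v_2$ omits some cell $\lambda^+(l)$. Moreover, $y_l\in v_2$ because $\bar k\in v_2$. Thus $v_2\in\mathcal B_l(\lambda)$.

\textit{Case 3: $x\in Z_i$ and $v_1\in\mathcal A_{i\sigma}$.} Now $v_2$ and $v_3$ agree on $\up q_{i\sigma}$, and membership in $\mathcal C_{i\sigma}(\lambda)$ depends only on points of that set. So it suffices to show that $v_2\in\mathcal C_{i\sigma}(\lambda)$ for some link $\lambda<x$. By Lemma \ref{bound}(a), $\Theta_{i\sigma}\subseteq v_2$. If $v_2$ is of kind $\mathcal C$, this excludes the sign opposite to $\sigma$, and we are done.

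Otherwise $v_2$ belongs to $\mathcal B(\lambda)$ or to some $\mathcal B_l(\lambda)$, where $\lambda<x$. Then $P\subseteq v_2$ and $k\notin v_2$. Since chains are finite, $\partial v_2$ contains a point of $\up k\smallsetminus P$, and this point is in $v_1$. But $v_1$ omits $\Theta_{i\sigma}$, and hence also $k,y_0,y_1,y_2$. So the point is $\kappa_{i\sigma}$. As $v_2$ omits $\kappa_{i\sigma}$, it omits $\bar k$ and both $y_l$ with $l\neq i$. Therefore $v_2\in\mathcal B_i(\lambda)$. Thus $v_2$ contains $\lambda$ and omits $\kappa_{i\sigma}$, $\beta_\sigma$ and $\lambda^+(i)$, as required.
\end{proof}

\begin{theorem}\label{toframe}
If $\mathcal D$ has a tiling, then there is a frame $(X,N)$ with a least element and with $\square X=\varnothing$, such that $E(\mathcal D)$ has a non-trivial solution consisting of proper upsets of $X$. If the tiling is periodic, then $X$ can be chosen finite.
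\end{theorem}

\begin{proof}
Take the frame just constructed. For each side, let $z_i=Z_i$, and let $\ell_{\pi,d}$ be the union of the sets $\up\lambda_{j,n}$ such that $\lambda_{j,n}\in\Lambda$ has parity $\pi$ and $f(j,n)=d$. Put
\begin{align*}
t&=\langle\{k,\beta_+,\beta_-\}\rangle, & t_{i\sigma}&=\langle\{\kappa_{i\sigma},\beta_+,\beta_-\}\rangle,\\
u&=\langle\{p,\bar k,\omega\}\cup\Lambda'\rangle, & u_{i\sigma}&=\langle\{p_{i\sigma},\omega\}\cup\Theta_{i\sigma}\rangle,\\
r&=\langle\{\bar k\}\rangle, & e_{i\sigma}&=\up p_{i\sigma}\cup\{\omega\}\cup\Theta_{i\sigma},\qquad g_{i\sigma}=\{\kappa_{i\sigma},\beta_\sigma\}.
\end{align*}
None of these upsets contains $\rho$, and $Z_0\neq\varnothing$. We check the conditions in turn.

(G1)--(G3): Every link lies below a cell of each type. Distinct links of the same parity have no common cell. A cell of type $1-\pi$ which lies above links of both parities has the form $\xi_{j+1,n}$ with $j\bmod 2=\pi$, and these links are $\lambda_{j,n}$ and $\lambda_{j+1,n}$.

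(G4): Let $x=\eta_{j,n}\in\ell_{\pi,d}$ and $(d,\tilde d)\notin V$. Then $f(j,n)=d$, so $f(j,n+1)\neq\tilde d$ and $x^+\notin\ell'_{\pi,\tilde d}$. Hence $\neg(g_{2+}\cup(z'_2\cap\ell'_{\pi,\tilde d}))$ contains $\omega$, $\beta_-$ and $x^+$. By \eqref{omit}, it is not in $N(x)$. Thus $x\notin\nx_2\ell'_{\pi,\tilde d}$.

(G5): If $\xi_{j,n}\in Z_\pi$, then $\ell_\pi\in\mathcal S(\lambda_{j,n})\subseteq N(\xi_{j,n})$. Every member of every $N(x)$ contains a link, so $\square(\ell_\pi\cap z)=\varnothing$.

(C1): We have $u\in\mathcal A$, $u_{i\sigma}\in\mathcal A_{i\sigma}$ and $\square X=\varnothing$. If $\lambda\in\Lambda$ has parity $\pi$, then $s_\pi\in\mathcal B(\lambda)$. Indeed, $\up\bar k$ is disjoint from $\{k,\beta_+,\beta_-\}\cup P'$, and $\lambda^+\in\ell'_\pi\smallsetminus z'$.

(C2): A point outside $\neg z'\cup\neg\ell_\pi$ lies below points of both $P$ and $P'$. So it is $\rho$, or one of the points $p,q,p_{i\sigma},q_{i\sigma}$ of either side. Those of the given side, and $\rho$, lie below some $\beta_\sigma$ and are not in $t$. Those of the other side lie below all of $\Lambda'$ and are not in $\ell'_\pi\rightarrow z'$.

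(C4): Since $k,\bar k<\kappa_{i\sigma}$, we have $t_{i\sigma}\subseteq t\cap r$. Conversely, consider a point outside $t_{0\sigma_0}\cup t_{1\sigma_1}\cup t_{2\sigma_2}$. If it is below or equal to some $\beta_\sigma$, it is not in $t$. Otherwise it lies below all three $\kappa_{i\sigma_i}$, so it is $k$ or $\bar k$ and is not in $t\cap r$.

(C3), (C5) and (C6) follow from \eqref{angle} and the relations
\begin{gather*}
\{k,\beta_+,\beta_-\}\cup Z'\subseteq u\subseteq r,\\
\{p_{i\sigma},\omega\}\cup\Theta_{i\sigma}\subseteq e_{i\sigma},\qquad \{\kappa_{i\sigma},\beta_+,\beta_-\}\cup Z'\subseteq u_{i\sigma},\\
\{\kappa_{i\sigma},\beta_+,\beta_-\}\cap e_{i\sigma}=g_{i\sigma},\qquad e_{i\sigma}\cap Z'=Z'_i.
\end{gather*}
(C7) is immediate.
\end{proof}

\section{Undecidability and some consequences}

It remains to turn the premodel of Theorem \ref{toframe} into a model. We do this in such a way that the solution is named by closed formulas. Define
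\begin{equation*}
\chi_0=\square\top,\qquad\chi_{n+1}=\chi_n\rightarrow\bigvee_{j\le n-2}\chi_j,
\end{equation*}
where the empty disjunction is $\bot$.

\begin{lemma}\label{ladder}
Let $(X,N)$ be a frame with least element $\rho$ and with $\square X=\varnothing$. Let $a_1,\dots,a_m$ be proper upsets of $X$, where $m\ge 0$. Then $X$ is an upset of a poset $Y$, with $Y\smallsetminus X$ finite, such that $\Up(Y)$ carries a thin model with the following properties. Here $R$ is the value of $\chi_2$.\\
(a) The formula $\square\chi_{4j}$ has value $a_j$, for $1\le j\le m$.\\
(b) The map given by $X^*=Y$, and $a^*=a\cup R$ for proper upsets $a$ of $X$, is injective and preserves $\wedge,\vee,\rightarrow$. Moreover, $\varnothing^*=R$ and $(\square a)^*=\square(a^*)\cup R$.
\end{lemma}

\begin{proof}
Put $o_1=\rho$. Add new points $o_0,o_2,o_3,\dots,o_{4m+2}$, with $o_n<o_j$ whenever $j\le n-2$, and take the transitive closure. Then add a new least element. This is $Y$. Let $R_n=\up o_n$. Then
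\begin{equation*}
R_0=\{o_0\},\qquad R_1=X=\neg R_0,\qquad R_2=\{o_0,o_2\}=\neg R_1,
\end{equation*}
and for $2\le n\le 4m+1$,
\begin{equation}\label{rn}
R_{n+1}=X\cup\{o_0,\dots,o_{n-1},o_{n+1}\}=\langle\{o_n\}\rangle=R_n\rightarrow\bigcup_{j\le n-2}R_j.
\end{equation}
The last equality holds because $o_n$ is the only point of $R_n$ outside the union. For $x\in X$ put
\begin{equation*}
N^*(x)=\{c\in\Up(Y)\mid c\cap X\in N(x)\}\cup\{R_{4j}\mid 1\le j\le m,\ x\in a_j\}.
\end{equation*}
Call the members of the first set \textit{old}. They omit $\rho$, since $X\notin N(x)$. Put $N^*(o_0)=\{Y\}$, and let $N^*$ be empty elsewhere.

Conditions (N0)--(N2) hold because $(X,N)$ is a frame, and because $Y$ and the $R_{4j}$ contain $X$ and have least elements. (N3) is clear at $o_0$. Let $x\in X$, and let $v_1,v_2\in N^*(x)$ and $v_3$ be as in Lemma \ref{bound}. If $v_1,v_2$ are old, then so is $v_3$, since restriction to $X$ is a Heyting homomorphism. If $v_2=R_{4l}$, then $o_{4l-1}\in\partial v_2\subseteq v_1$, so $\rho\in v_1$ and $v_1$ is not old.

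We may therefore assume $v_1=R_{4j}$. Then $o_{4j-1}\in\partial v_1$, so $v_2$ and $v_3$ agree on $X\cup\{o_0,\dots,o_{4j-3}\}$. If $v_2$ is old, then so is $v_3$. If $v_2=R_{4l}$, then $o_{4l-1}\in R_{4j}$ gives $l<j$. Hence $v_3$ contains $o_{4l}$ and omits $o_{4l-1}$. By \eqref{rn}, $v_3=R_{4l}$. This proves (N3).

Let $\TRUE=\{c\mid o_0\in c\}$. This is an ultrafilter because $o_0$ is maximal, and (M4) holds by the choice of $N^*(o_0)$. Since $\square Y=\{o_0\}$, the model is thin, and $\chi_n$ has value $R_n$ for $n\le 4m+2$. Item (a) follows, as $R_{4j}$ is never old.

For (b), note that $a^*=X\rightarrow a$, computed in $\Up(Y)$, and that $a^*\cap X=a$. So the map is injective and preserves $\wedge$ and $\rightarrow$. It preserves $\vee$ because a union of two proper upsets of $X$ is proper. No $a^*$ is one of the $R_{4j}$. Hence $\square(a^*)$ consists of the points of $\square a$ and possibly $o_0$. Finally, $\square a$ is a proper upset of $X$, by (M2) and $\square X=\varnothing$. Thus $(\square a)^*=\square a\cup R=\square(a^*)\cup R$.
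\end{proof}

\begin{theorem}\label{main}
From a domino system $\mathcal D$ one can compute a formula $\theta_{\mathcal D}$ of modal depth two and a closed formula $\hat\theta_{\mathcal D}$ of modal depth four such that:\\
(a) If $\mathcal D$ has no tiling, then both are theorems of $L$.\\
(b) If $\mathcal D$ has a tiling, then there is a thin model in which neither is valid. If the tiling is periodic, then this model can be chosen finite.
\end{theorem}

\begin{proof}
Identify the unknowns of $E(\mathcal D)$ with $x_1,\dots,x_m$, where $x_1$ is $z_0$ of side $0$. Write $E(\mathcal D)$ as a finite set of inequalities $\varphi\le\psi$ between formulas of modal depth at most one. Let the translation $\varphi\mapsto\varphi^\circ$ commute with $\wedge,\vee,\rightarrow$, and put
\begin{equation*}
\bot^\circ=x_0,\qquad x_j^\circ=x_j\vee x_0,\qquad(\square\varphi)^\circ=\square(\varphi^\circ)\vee x_0.
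\end{equation*}
Define
\begin{equation*}
\theta_{\mathcal D}=\Big(\bigwedge_{(\varphi\le\psi)\in E(\mathcal D)}\square(\varphi^\circ\rightarrow\psi^\circ)\Big)\rightarrow\square(x_1\rightarrow x_0).
\end{equation*}
Let $\hat\theta_{\mathcal D}$ result from substituting $\chi_2$ for $x_0$ and $\square\chi_{4j}$ for $x_j$, $1\le j\le m$.

(a): Suppose that $\theta_{\mathcal D}$ is false under an assignment $\gamma$ in a model $M$, and let $b=\gamma(x_0)$. The interval $[b,1]$ is a Heyting algebra with least element $b$ and with the operations $\wedge,\vee,\rightarrow$ of $M$. By distributivity, it is a premodel under $a\mapsto\square a\vee b$. If $x_j$ is given the value $\gamma(x_j)\vee b$ in this premodel, then each $\varphi$ has the value $\gamma(\varphi^\circ)$. The antecedent of $\theta_{\mathcal D}$ is true, so we have a solution of $E(\mathcal D)$. The consequent is false, so the solution is non-trivial. By Theorem \ref{totiling}, $\mathcal D$ has a tiling.

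Thus, if there is no tiling, $\theta_{\mathcal D}$ and its instance $\hat\theta_{\mathcal D}$ are valid in all models. Now apply Theorem \ref{compl}.

(b): Take the frame and the solution $a_1,\dots,a_m$ of Theorem \ref{toframe}, and apply Lemma \ref{ladder}. Let $\gamma(x_0)=R$ and $\gamma(x_j)=a_j$. If $\varphi$ has value $a$ under the solution, then $\gamma(\varphi^\circ)=a^*$, by Lemma \ref{ladder}(b) and induction on $\varphi$. So the antecedent of $\theta_{\mathcal D}$ is true. Its consequent is false, since $a_1$ is non-empty and disjoint from $R$. By Lemma \ref{ladder}(a), $\hat\theta_{\mathcal D}$ has the same value as $\theta_{\mathcal D}$. If $X$ is finite, then so is the model.
\end{proof}

\begin{corollary}\label{undec}
(a) The logics $L$, $L+\square$SP and $EL^\square$ are $\Sigma^0_1$-complete, hence undecidable. The same holds for their closed fragments and for their fragments of modal depth at most two.\\
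(b) If a set of formulas contains all theorems of $L$ and is valid in all finite thin models, then its closed fragment and its fragment of modal depth at most two are undecidable.\\
(c) Some closed formula is valid in all finite models but is not a theorem of $L+\square$SP. So neither $L$ nor $L+\square$SP has the finite model property.\\
(d) The set of formulas valid in all finite models is not recursively enumerable.
\end{corollary}

\begin{proof}
(a): The three logics are recursively enumerable. By Lemma \ref{thin}, they are sound for thin models. For $EL^\square$ we interpret $K$ as the identity, which gives the epistemic axioms the value $1$. So each of the logics proves $\theta_{\mathcal D}$, and likewise $\hat\theta_{\mathcal D}$, iff $\mathcal D$ has no tiling. Apply Theorem \ref{domino}.

(b): A decision procedure would separate the domino systems without a tiling from those with a periodic tiling.

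(c): The set of all $\mathcal D$ such that $\hat\theta_{\mathcal D}$ fails in a finite model is recursively enumerable, and all its members have tilings. The set of all $\mathcal D$ with a tiling is not recursively enumerable, so it is strictly larger.

(d): The complement of this set is recursively enumerable, and the set is undecidable by (b).
\end{proof}

Undecidability does not come from the existence of infinite, finitely generated Heyting algebras. To refute $\theta_{\mathcal D}$ it is enough to apply Lemma \ref{ladder} with $m=0$, and then the chains of $Y$ have at most eight elements. So $L$ stays undecidable if IPC is replaced in (INT) by the logic of all posets of depth at most eight, which is locally finite.

We now turn to the question about $\square$SP raised in \cite[Section 2]{lewep}. For S1, it is answered by an algebra which Lewitzka himself used to separate S1+SP from S3. What is new is only the observation that it validates $\square$SP.

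\begin{theorem}
Scheme (A3) is derivable neither in S1+$\square$SP nor in $L+\square$SP. Hence S1+$\square$SP differs from S3, and $L+\square$SP differs from $L3$.
\end{theorem}

\begin{proof}
By (M4), the validity of (A3) implies that $\square$ is monotonic. Consider the powerset of $\{1,2\}$, where $\TRUE$ consists of the sets containing $1$, and
\begin{equation*}
\square\{1,2\}=\{1\},\qquad\square\{2\}=\{2\},\qquad\square\{1\}=\square\varnothing=\varnothing.
\end{equation*}
It satisfies (M2)--(M4) and validates S1+SP \cite[Section 5]{lewjlc1}. It is thin, so it validates $\square$SP by Lemma \ref{thin}. But $\square$ is not monotonic. For $L+\square$SP, take any model constructed in the proof of Theorem \ref{main}(b). There $R_4\subseteq Y$, while $\square R_4=a_1\not\subseteq\{o_0\}=\square Y$.
\end{proof}

\section{Decidable subsystems and fragments}

We finish by showing that the disjunction axiom and the nesting of $\square$ are both needed. The first proof follows McKay's method \cite{mck}. It uses Diego's theorem: the closure of a finite subset of a Heyting algebra under $\wedge$ and $\rightarrow$ is finite (see \cite{chazak}).

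\begin{theorem}
$L^-$ and S1+SP have the finite model property and are decidable.
\end{theorem}

\begin{proof}
$L^-$ is sound and complete for Heyting algebras with $\square$ and $\TRUE$ satisfying (M2)--(M4). Indeed, the proof of Theorem \ref{compl} in \cite{lewjlc2} uses (A1) and (M1) only to verify each other. S1+SP is sound and complete for the Boolean structures of this kind \cite[Theorem 3.5, Corollary 4.4]{lewjlc1}.

Let $\varphi$ be false in such a structure $M$. Let $M_0$ be the closure under $\wedge$ and $\rightarrow$ of $0$, $\square 1$ and the values of the subformulas of $\varphi$. Then $M_0$ is a finite Heyting algebra. Its join $\sqcup$ satisfies $a\sqcup b=a\vee b$ whenever $a\vee b\in M_0$, and $M_0$ is Boolean if $M$ is. The proper filter $\TRUE\cap M_0$ contains $a$ or $\neg a$ for every $a\in M_0$, so it is an ultrafilter. Put
\begin{equation*}
\square_0a=\bigsqcup\{b\in M_0\mid b\le\square a\}.
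\end{equation*}
Then $\square_0a=\square a$ whenever $\square a\in M_0$. Condition (M2) is clear, and (M3) follows by distributing $\wedge$ over $\sqcup$. If $\square_0a\in\TRUE$, then by primeness some $b\le\square a$ is in $\TRUE$, so $a=1$. Also $\square_01=\square 1\in\TRUE$. Thus (M4) holds.

All subformulas of $\varphi$ keep their values, so $\varphi$ is false in $M_0$. Consequently the theorems and the non-theorems are both recursively enumerable.
\end{proof}

\begin{theorem}
Every formula of modal depth at most one which is not a theorem of $L$ fails in a finite model. Hence this fragment of $L$ is decidable.
\end{theorem}

\begin{proof}
Let $\varphi$ have modal depth at most one and be false in a model $M$. Let $M_0$ be the bounded sublattice generated by the values of the $\square$-free subformulas of $\varphi$ and their negations. It is finite and distributive, hence a Heyting algebra. Its implication agrees with that of $M$ whenever the latter has its value in $M_0$. So the $\square$-free subformulas keep their values.

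For every $a\in M_0\smallsetminus\TRUE$ there is $b\in M_0\cap\TRUE$ with $a\wedge b=0$. This holds for the generators and extends to meets and joins. So $M_0\cap\TRUE$ is an ultrafilter. By (M1) and (M4), $a\vee b=1$ implies $a=1$ or $b=1$ in $M$, and hence in $M_0$. Therefore $M_0$ becomes a model if we put $\square_01=1$ and $\square_0a=0$ for $a\neq 1$.

The truth of $\varphi$ depends only on which of its variables are true and which of its $\square$-free subformulas have value $1$. So $\varphi$ is false in $M_0$. Decidability follows as before.
\end{proof}

\end{document}
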